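# Coordinate Selection for Over-the-Air Federated Learning: Approximation Thresholds under Per-Device Power Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandlimited coordinate descent, $M$ devices send $K$ common coordinates of their updates over $K$ subcarriers, each device under its own power budget. We study the centralized design of one round, with the goal of removing as much mean squared error as possible. For a fixed map from subcarriers to coordinates, this is the biconvex problem of Zhang, Li and Dedeoglu, which becomes convex after a change of variables. When the map is also optimized, we determine what randomized polynomial time can achieve.

Suppose that the updates are known or nonnegatively correlated, and that either the channel is flat or the coordinates differ only in scale. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold is then exactly $(\mathbb E\sqrt{\mathrm{Poisson}(1)})^2=0.5978\ldots$. Without the second condition, it lies between $1/4$ and this constant. If the devices must be aligned to avoid bias, or if arbitrary correlations are allowed, the best ratio is $\Theta(\log\log M/\log M)$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.

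## I. Introduction

A wireless edge server can obtain the average of many local updates by letting the devices transmit simultaneously. Since a model has far more coordinates than the channel has subcarriers, only a few coordinates can be sent in each round. The bandlimited coordinate descent (BLCD) algorithm of Zhang, Li and Dedeoglu [1] first selects a common set of $K$ coordinates. It then tunes the transmit powers and receiver scalings to the gradient values and the channel gains.

In [1], the second step is a biconvex program, called P1, which is solved locally by alternating minimization and serves as a centralized benchmark. For the first step, the $K$ largest coordinates of the summed update are regarded as the ideal choice. The two steps interact, however. Coordinates supported by the same devices compete for the same power, while a coordinate supported by many devices benefits from coherent addition.

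This leads to four questions: 1) Can P1 be solved globally? 2) How much can top-$K$ selection lose? 3) How close can an efficient algorithm come to the best joint design? 4) What changes when bias must be avoided, or when local updates cancel in the sum?

We measure a design by the mean squared error (MSE) that it removes in one round. Our results are as follows.

- P1 is equivalent to a convex program, and its global optimum is a water-filling policy with one price per device. With known updates and equal channel gains and budgets, top-$K$ selection followed by this policy loses a worst-case factor of exactly $M^2$.
- For known or nonnegatively correlated updates, it is NP-hard to beat the ratio $\kappa^2=0.5978\ldots$ by any constant, where $\kappa=\mathbb E\sqrt{\mathrm{Poisson}(1)}$. A randomized algorithm comes arbitrarily close to $\kappa^2$ if the channel is flat or the coordinates differ only in scale. Otherwise we obtain $1/4$.
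- For aligned designs, and for unrestricted designs with arbitrary correlations, we achieve the ratio $\Omega(\log\log M/\log M)$. This order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.

## II. Related Work

Power control for over-the-air computation has been studied for fading channels [2], under a sum-power constraint [3], and for broadband channels [4]. Convex reformulations are familiar in this literature, for example in [3], and we claim no novelty for that idea. These works take the transmitted quantities as given. Hardness of multi-carrier power allocation is known for interference channels [5], and information-theoretic limits on over-the-air optimization appear in [6], [7]. We know of no earlier approximation guarantee or hardness result for the joint design considered here.

The closest mathematical work is on concave coverage [8], [9], which extends Feige's construction [10]. There, $\kappa$ is the optimal ratio when an element covered $n$ times earns $\sqrt n$. Our first reduction uses the same kind of gadget. A coverage bound, however, controls only the sum of the received amplitudes, and so gives hardness $\kappa$. Reaching $\kappa^2$ requires controlling the sum of their squares under every power allocation. Our algorithms use randomized rounding [11], pipage rounding [12], and submodularity of water-filling, which was observed for rate maximization in [13].

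Hardness of order $\log/\log\log$ is known for directed congestion minimization [14]. For the simpler min-max selection problem, an algorithm of this order is known [15], while the best lower bound that we are aware of excludes only constant factors [16].

## III. Joint Design over a Multi-Access Channel

### A. Transmission Model

Let $x_i\in\mathbb R^M$ list the devices' values of coordinate $i\in[d]$, and let $\bar x_i$ be their average. The designer knows $\Sigma_i=\mathbb E[x_ix_i^\top]$ and the channel gains $h_{km}\ge0$. The case of *known updates*, $\Sigma_i=x_ix_i^\top$, is the setting of P1.

A design consists of an injective map $l:[K]\to[d]$ and coefficients $b_{km},\alpha_k\ge0$ such that
$$\sum_k b_{km}^2(\Sigma_{l(k)})_{mm}\le E_m\qquad\text{for all }m,$$
where $E_m>0$. The server forms
$$\hat x_{l(k)}=\alpha_k\Big(\sum_m b_{km}h_{km}x_{l(k),m}+n_k\Big),$$
with independent noise $n_k\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. It sets all other coordinates of $\hat x$ to zero.

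### B. The Joint Design Problem

We maximize the *gain*
$$\Gamma=\mathbb E\|\bar x\|^2-\mathbb E\|\hat x-\bar x\|^2,$$
and write OPT for its maximum. For known updates and a fixed map, this is P1. The gain also measures progress in learning. If $f$ is $L$-smooth and $\bar x=\nabla f(w)/L$, then $\mathbb Ef(w-\hat x)\le f(w)-L\Gamma/2$.

Call a pair $j=(i,k)$ an *item*. With $H_k=\mathrm{diag}(h_{k1},\dots,h_{kM})$, put
$$c_j=H_k\Sigma_i\mathbf 1/M,\qquad Q_j=H_k\Sigma_iH_k,\qquad e_{jm}=(\Sigma_i)_{mm}/E_m.$$
An item sent with coefficients $b\in\mathbb R_+^M$ uses the fraction $e_{jm}b_m^2$ of budget $m$. Its gain under the best receiver scaling is
$$G_j(b)=\max_{\alpha\ge0}\big[2\alpha c_j^\top b-\alpha^2(b^\top Q_jb+\sigma^2)\big]=\frac{(c_j^\top b)_+^2}{b^\top Q_jb+\sigma^2}.\tag{1}$$
A design is thus a matching of items together with their coefficients. Unmatched subcarriers stay idle. We write $\varphi(s)=s/(1+s)$.

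**Definition 1.** An instance is

- *cooperative* if every $\Sigma_i$ has rank one or has nonnegative entries;
- *flat* if $h_{km}$ does not depend on $k$;
- *separable* if the gain of item $(i,k)$, as a function of its vector $p$ of budget fractions, has the form $a_i\gamma_k(p)$.

A design is *aligned* if, on each subcarrier $k$, the product $b_{km}h_{km}$ is the same for all devices with $(\Sigma_{l(k)})_{mm}>0$.

Cooperative instances include all known updates, as well as a common gradient observed with independent zero-mean noise. Separable instances include $\Sigma_i=a_i\Sigma$, and known updates whose entries strictly agree in sign across devices. Alignment makes $\hat x_i$ an unbiased estimate of a fixed multiple of $\bar x_i$, which is the aim of Scheme 2 in [1].

An algorithm has *ratio* $\rho$ if it runs in randomized polynomial time and its expected gain is at least $\rho\cdot\mathrm{OPT}$. We suppress the arbitrarily small loss from solving convex programs numerically. Logarithms are natural.

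## IV. Power Allocation for a Given Selection

**Proposition 1.** *For a fixed map, the design problem is equivalent to a second-order cone program.*

*For known updates, index the coordinates by their subcarriers and let $\mathcal A_k=\{m:\bar x_kx_{km}>0,\ h_{km}>0\}$. There are prices $\lambda_m>0$ such that the following allocation is globally optimal:*
$$b_{km}^2x_{km}^2=\frac{\sigma^2h_{km}^2}{\lambda_m^2C_k^2}\left[\frac{|\bar x_k|\sqrt{C_k}}{\sigma}-1\right]_+,\qquad C_k=\sum_{m\in\mathcal A_k}\frac{h_{km}^2}{\lambda_m},$$
*for $m\in\mathcal A_k$, and $b_{km}=0$ otherwise.*

For $M=1$, this is the single-user policy of [1, Theorem 2]. Even the optimal allocation cannot repair a poor selection.

**Proposition 2.** *Suppose that the updates are known, all channel gains equal $1$, and all budgets are equal. Selecting the $K$ largest $|\bar x_i|$ and allocating power optimally gives gain at least $\mathrm{OPT}/M^2$. For every $M$ and $K$, the factor $M^2$ is best possible.*

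Both propositions are proved in Appendix A.

## V. The Approximation Threshold for Cooperative Updates

For $N\sim\mathrm{Poisson}(\mu)$, define
$$q(\mu)=\mathbb E(1+N)^{-1/2},\qquad \kappa=q(1)=\frac1e\sum_{n\ge1}\frac{\sqrt n}{n!}=0.77319\ldots$$

**Theorem 1.** *On cooperative instances, the ratio $1/4$ is achievable. On cooperative instances that are flat or separable, the ratio $\kappa^2-\eta$ is achievable for every fixed $\eta>0$.*

The algorithm solves a convex relaxation in which the budgets hold on average, and then rounds it. The main step shows that an overloaded device can return to its budget while keeping, on average, a fraction $\kappa$ of each planned amplitude. The proof is in Appendix B.

**Theorem 2.** *For every $\eta>0$, it is NP-hard to approximate OPT within the ratio $\kappa^2+\eta$. This holds for known updates with entries in $\{0,1\}$ and unit budgets, in each of the following cases:*

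1. *all channel gains equal $1$, so the instance is flat;*
2. *all devices hold the same update, $K=d$, and $h_{km}\in\{0,1\}$, so the instance is separable.*

The proof is in Appendix C.

**Remarks.**

- Theorems 1 and 2 identify $\kappa^2$ as the exact threshold in both classes, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- In case 1, the only discrete choice is which coordinates to send. In case 2, it is which subcarriers carry them. Either choice alone is enough for hardness.
- Since $\kappa^2<1-1/e$, the usual guarantee for monotone submodular maximization is out of reach here.
- The reduction works at every signal-to-noise ratio (SNR). If an item has received SNR $s$ at full power, it gives the bound $\kappa^2(1+s)/(1+\kappa^2s)$. Theorem 2 takes $s$ small.

Taking $s$ large gives a bound for the error itself.

**Corollary 1.** *Suppose that the MSE objective of P1 is minimized over the map $l$ as well, with $K=d$. For every $\eta>0$, it is NP-hard to approximate the minimum within the factor $\kappa^{-2}-\eta$, where $\kappa^{-2}=1.672\ldots$.*

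## VI. Aligned Designs and Cancelling Updates

Theorem 1 lets each device reduce its amplitude separately. Alignment rules this out, because one overloaded device forces all its partners to reduce theirs. Updates that largely cancel in the sum have the same effect, since any imbalance lets the cancelling part through.

**Theorem 3.** *Consider either the unrestricted problem with arbitrary $\Sigma_i$, or the problem in which both the algorithm and OPT are restricted to aligned designs.*

1. *For $M\ge16$ and arbitrary channels, the ratio $(2+4\log M/\log\log M)^{-1}$ is achievable.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no algorithm has ratio $\omega(\log\log M/\log M)$, even when all channel gains equal $1$ and all budgets are equal. For aligned designs, this holds already for known updates with entries in $\{0,1\}$.*

The two parts are proved in Appendices B and D.

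**Remarks.**

- For known updates on a flat channel, requiring alignment turns a constant threshold into one that vanishes as the network grows.
- The reduction also applies to min-max selection, where one chooses $K$ sets to minimize the largest number containing any one of $M$ elements. Under the same assumption, it gives hardness $\Omega(\log M/\log\log M)$, which matches [15].

## VII. Conclusions

The power allocation step of BLCD can be solved globally. The computational difficulty lies in deciding what each subcarrier carries. Under the stated complexity assumptions, the threshold is $\kappa^2$ for cooperative instances that are flat or separable, and $\Theta(\log\log M/\log M)$ in general.

For cooperative instances that are neither flat nor separable, we have not closed the gap between $1/4$ and $\kappa^2$. All our results concern one round with centralized information. The hardness results are worst-case statements with a growing number of devices.

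## References

[1] J. Zhang, N. Li, and M. Dedeoglu, "Federated learning over wireless networks: A band-limited coordinated descent approach," arXiv:2102.07972, 2021.

[2] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," arXiv:1906.06858, 2019.

[3] X. Zang, W. Liu, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimal design with sum-power constraint," arXiv:2005.09139, 2020.

[4] T. Qin, W. Liu, B. Vucetic, and Y. Li, "Over-the-air computation via broadband channels," arXiv:2106.02243, 2021.

[5] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, 2008.

[6] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[7] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

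[8] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat, "Tight approximation for proportional approval voting," *IJCAI*, 2020.

[9] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," *STACS*, 2021.

[10] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[11] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, 1987.

[12] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[13] K. Thekumparampil, A. Thangaraj, and R. Vaze, "Combinatorial resource allocation using submodularity of waterfilling," *IEEE Trans. Wireless Commun.*, 2016.

[14] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar, "Hardness of routing with congestion in directed graphs," *STOC*, 2007.

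[15] B. Doerr, "Improved approximation algorithms for the min-max selecting items problem," *Inf. Process. Lett.*, 2013.

[16] A. Kasperski, A. Kurpisz, and P. Zieliński, "Approximating the min-max (regret) selecting items problem," *Inf. Process. Lett.*, 2013.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

## Appendix

### A. A Convex Relaxation and Proofs of Propositions 1 and 2

Let $\mathcal Y$ be a polytope of fractional item selections. Unless stated otherwise, it is the set of fractional matchings. Over $y\in\mathcal Y$, $z_j\in\mathbb R_+^M$ and $t_j\ge0$, consider
$$\begin{aligned}\max\quad&\sum_j\Big(2c_j^\top z_j-\frac{z_j^\top Q_jz_j}{y_j}-\sigma^2t_j\Big)\\ \text{s.t.}\quad&\sum_j\frac{e_{jm}z_{jm}^2}{t_j}\le1\quad\forall m,\qquad e_{jm}z_{jm}^2\le y_jt_j\quad\forall j,m.\end{aligned}\tag{R}$$
Here $0/0=0$, and we fix $z_{jm}=0$ when $e_{jm}=0$. This is a second-order cone program. Alignment adds only linear equations on $z_j$.

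A design whose indicator vector lies in $\mathcal Y$ gives a feasible point of the same value, with $z_j=\alpha_jb_j$ and $t_j=\alpha_j^2$. Conversely, given an optimal point of (R), set
$$b_j=\frac{z_j}{\sqrt{y_jt_j}},\qquad p_{jm}=e_{jm}b_{jm}^2,\qquad g_j=G_j(b_j),$$
with $b_j=0$ if $y_jt_j=0$. Taking $\alpha=\sqrt{t_j/y_j}$ in (1) gives
$$\sum_jy_jg_j\ge\mathrm{val(R)},\qquad p_{jm}\le1,\qquad\sum_jy_jp_{jm}\le1.\tag{2}$$

**Proof of Proposition 1.** Fix $y$ to the indicator of the given matching. The correspondence above proves the first claim.

For known updates, (1) shows that devices outside $\mathcal A_k$ cannot help on subcarrier $k$. With $P_{km}=b_{km}^2x_{km}^2$, its gain is $\bar x_k^2\varphi(s_k)$, where
$$s_k=\sigma^{-2}\Big(\sum_{m\in\mathcal A_k}h_{km}\sqrt{P_{km}}\Big)^2.$$
This is a nonnegative combination of geometric means, so it is concave in $P$. Slater's condition gives prices $\lambda_m\ge0$ such that an optimal $P$ maximizes
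$$\sum_k\bar x_k^2\varphi(s_k)-\sum_{k,m}\lambda_mP_{km}.$$
If $m\in\mathcal A_k$, then $\lambda_m>0$, since otherwise this expression would increase strictly in $P_{km}$. The other prices do not enter the formula.

By Cauchy–Schwarz, $\sum_m\lambda_mP_{km}\ge\sigma^2s_k/C_k$, with equality exactly when $\sqrt{P_{km}}\propto h_{km}/\lambda_m$. Maximizing $\bar x_k^2\varphi(s)-\sigma^2s/C_k$ gives $s_k=[|\bar x_k|\sqrt{C_k}/\sigma-1]_+$, and the formula follows. ∎

**Proof of Proposition 2.** Let the common budget be $E$. By Cauchy–Schwarz, every design satisfies $\sum_ks_k\le M^2E/\sigma^2$.

Pair the coordinates of an optimal design with the top $K$ coordinates, in order of magnitude. Send the partner of coordinate $k$ from one device of the correct sign, with power $\sigma^2s_k/M^2$. The total power is at most $E$, and $\varphi(s/M^2)\ge\varphi(s)/M^2$. This proves the bound.

For tightness, let $K$ coordinates equal $(1+\eta)M$ at device 1 and zero elsewhere. Let one further coordinate equal $1$ at every device. Top-$K$ selection gains at most $(1+\eta)^2E/\sigma^2$, whereas the further coordinate alone gains $\varphi(M^2E/\sigma^2)$. Now let $\eta$ and $E/\sigma^2$ tend to zero. ∎

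### B. Proofs of Theorem 1 and Theorem 3, Part 1

**Lemma 1.** *For $\theta\in[0,1]$, we have $G_j(\theta b_j)\ge\theta^2g_j$. In a cooperative instance, we may arrange, while keeping (2), that there are probability vectors $w_j$ with*
$$G_j(\theta\circ b_j)\ge g_j\Big(\sum_mw_{jm}\theta_m\Big)^2\qquad\text{for all }\theta\in[0,1]^M,$$
*where $\circ$ is the entrywise product.*

*Proof.* The first claim follows from (1).

If $\Sigma_i=xx^\top$, set $b_{jm}=0$ whenever $x_m\bar x\le0$. This neither lowers the gain nor raises any power. In both cooperative cases, $c_j$ and $Q_j$ are now nonnegative on the support of $b_j$. Multiplication by $\theta$ therefore cannot increase the denominator in (1). Take $w_{jm}=c_{jm}b_{jm}/c_j^\top b_j$, or any probability vector if $g_j=0$. ∎

**Rounding for arbitrary channels.** Each subcarrier $k$ independently picks item $(i,k)$ with probability $y_{(i,k)}$, and otherwise picks nothing. Each coordinate then keeps one of its picked items uniformly at random.

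Condition on $j$ being picked. Let $N$ count the other picks with the same coordinate, and let $\Lambda_m$ be the sum of $p_{j'm}$ over all other picks $j'$. Then $\mathbb EN\le1$ and $\mathbb E\Lambda_m\le1$. The load of device $m$, meaning the sum over all picks, is at most $1+\Lambda_m$.

In a cooperative instance, each device whose load exceeds one divides its coefficients by the square root of that load. By Lemma 1 and Jensen's inequality, the conditional expected gain of $j$ is at least
$$g_j\,\mathbb E\frac1{(1+N)(1+\sum_mw_{jm}\Lambda_m)}\ge\frac{g_j}4,$$
since $1/(st)$ is jointly convex for $s,t>0$. With (2), this proves the ratio $1/4$.

In general, divide all coefficients by the square root of the largest load, if that load exceeds one. This preserves alignment. The same argument gives conditional expected gain at least
$$\frac{g_j}{2(1+\mathbb E\max_m\Lambda_m)}.$$
Each $\Lambda_m$ is a sum of independent $[0,1]$ variables with total mean at most one, so $\mathbb Ee^{\lambda\Lambda_m}\le\exp(e^\lambda-1)$. For $\lambda=\log\log M$, it follows that
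$$\mathbb E\max_m\Lambda_m\le\frac{\log M+e^\lambda-1}{\lambda}\le\frac{2\log M}{\log\log M}.$$
This proves part 1 of Theorem 3.

**A submodular lower bound on the gain.** We use the following comparison here and in Appendix C. If $\chi$ is convex on the nonnegative integers and $y\in[0,1]$, then
$$\mathbb E\chi(\mathrm{Bernoulli}(y))\le\mathbb E\chi(\mathrm{Poisson}(y)).\tag{3}$$
It holds because $\chi(n)\ge\chi(0)+n(\chi(1)-\chi(0))$.

For a cooperative instance and a set $S$ of items, define
$$W_m(S)=\max\Big\{\sum_{j\in S}g_jw_{jm}\theta_j:\ \theta\in[0,1]^S,\ \sum_{j\in S}p_{jm}\theta_j^2\le1\Big\}.$$
Let device $m$ multiply its coefficients by a maximizer $(\theta_{jm})_j$. All budgets then hold. Put $X_j=\sum_mw_{jm}\theta_{jm}\in[0,1]$. By Lemma 1 and $X^2\ge2\kappa X-\kappa^2$, the item gains sum to at least
$$\sum_{j\in S}g_jX_j^2\ \ge\ \Psi(S):=2\kappa\sum_mW_m(S)-\kappa^2\sum_{j\in S}g_j.\tag{4}$$

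**Lemma 2.** *The function $\Psi$ is submodular. Suppose that $p_{jm}\le1$ and $\sum_jy_jp_{jm}\le1$. If $S$ contains each $j$ independently with probability $y_j$, then $\mathbb E\Psi(S)\ge\kappa^2\sum_jy_jg_j$.*

*Proof.* Convex duality gives
$$W_m(S)=\min_{\lambda\ge0}\Big[\lambda+\sum_{j\in S}\chi_j(\lambda)\Big],\qquad\chi_j(\lambda)=\max_{0\le\theta\le1}\big(g_jw_{jm}\theta-\lambda p_{jm}\theta^2\big).\tag{5}$$
Each $\chi_j$ is nonincreasing. Let sets $S,S'$ have minimizers $\lambda\ge\lambda'$. Using $\lambda$ for their union and $\lambda'$ for their intersection gives
$$W_m(S\cup S')+W_m(S\cap S')\le W_m(S)+W_m(S').$$
Hence $\Psi$ is submodular.

Formula (5) also holds for multisets, and it is concave in the multiplicities. By (3), it suffices to bound $\mathbb EW_m(S)$ from below when the multiplicities are independent $\mathrm{Poisson}(y_j)$ variables.

Mark each copy of $j$ independently with probability $p_{jm}$. For a given copy, let $N_{-j}$ count the other marked copies, and set
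$$\theta_j=\mathbb E\big[(1+N_{-j})^{-1/2}\mid S\big].$$
This choice is feasible. Indeed, by Jensen's inequality,
$$\sum_{j\in S}p_{jm}\theta_j^2\le\sum_{j\in S}p_{jm}\,\mathbb E\Big[\frac1{1+N_{-j}}\,\Big|\,S\Big]=\Pr(\text{some copy is marked}\mid S)\le1.$$
The total number of marked copies is Poisson with mean $\mu=\sum_jy_jp_{jm}\le1$. Apply the identity $\mathbb E[N\chi(N-1)]=y\,\mathbb E\chi(N)$, valid for $N\sim\mathrm{Poisson}(y)$, to each multiplicity. It gives
$$\mathbb EW_m(S)\ge q(\mu)\sum_jy_jg_jw_{jm}\ge\kappa\sum_jy_jg_jw_{jm}.$$
Sum over $m$ and substitute in the definition of $\Psi$. ∎

**Flat channels.** Here an item is simply a coordinate. Take $\mathcal Y=\{y\in[0,1]^d:\sum_iy_i\le K\}$ and apply pipage rounding. While two entries are fractional, transfer mass between them by a mean-zero step that makes at least one of them integral. Round a last fractional entry independently.

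The expectation in Lemma 2, as a function of $y$, is linear in each entry. Its mixed second derivatives are nonpositive by submodularity, so it is convex along each transfer. The final set therefore has at most $K$ items and satisfies $\mathbb E\Psi(S)\ge\kappa^2\,\mathrm{OPT}$. By (4), the same bound holds for its expected gain.

**Separable instances.** Order the coordinates so that $a_1\ge a_2\ge\cdots$. Moving an item to an earlier coordinate, with the same subcarrier and powers, cannot lower its gain. By rearrangement, some optimal design uses coordinates $1,\dots,K$ with nonincreasing gains.

Fix $\eta\in(0,1/2)$, and put $n_1=\lceil4\eta^{-1}\log(1/\eta)\rceil$ and $n_0=\lceil n_1/\eta\rceil$. If $K\le n_0$, enumerate all assignments of the first $K$ coordinates and use Proposition 1.

Otherwise, enumerate the subcarriers of coordinates $1,\dots,n_0$. For each guess, fix these items in $\mathcal Y$ and forbid the next $n_1$ coordinates. Since the optimal gains are nonincreasing, the correct guess has $\mathrm{val(R)}\ge(1-\eta)\mathrm{OPT}$.

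Replace $y$ by $y'=(1-\eta)y$, and apply pipage rounding separately within each subcarrier. The subcarriers then pick at most one item each, independently and with marginals $y'$. As above, $\mathbb E\Psi(S)\ge\kappa^2\sum_jy_j'g_j$.

It remains to remove repeated coordinates. Let $N_s$ count the picks whose coordinate lies in $(n_0+n_1,\ n_0+n_1+s]$. Suppose that $N_s\le s+n_1$ for all $s\ge1$, and sort the picks beyond coordinate $n_0$ by coordinate. The $i$th of them has coordinate at least $n_0+i$, so we can move it to $n_0+i$. This gives a matching without loss of gain. If some inequality fails, output the empty design.

Conditional on any one pick, the other picks contribute to $N_s$ a sum of independent Bernoulli variables with mean at most $(1-\eta)s$. Since $(e^\eta-1)(1-\eta)\le\eta-\eta^3$, the conditional failure probability is at most
$$\sum_{s\ge1}\exp\big((\eta-\eta^3)s-\eta(s+n_1)\big)\le\eta^{-3}e^{-\eta n_1}\le\eta.$$
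As $X_j\le1$, failures reduce the expectation of the left side of (4) by at most $\eta\sum_jy_j'g_j$. The best output over all guesses thus has expected gain at least $(\kappa^2-\eta)(1-\eta)^2\,\mathrm{OPT}$. Rescaling $\eta$ completes the proof of Theorem 1. ∎

### C. Proofs of Theorem 2 and Corollary 1

We use the following consequence of the PCP theorem and parallel repetition [10, Section 2], [17].

**Label Cover.** *There is a constant $c>0$ with the following property. Given a 3SAT formula of size $n$ and an integer $\tau\ge1$, one can construct in time $n^{O(\tau)}$:*

- *a biregular bipartite graph $(V,U)$ in which vertices of $U$ have degree $D=5^\tau$;*
- *alphabets $\mathcal L$ for $V$ and $\mathcal B$ for $U$, of sizes $7^\tau$ and $2^\tau$;*
- *a map $\pi_{vu}:\mathcal L\to\mathcal B$ for each edge.*

*An edge is satisfied if $\pi_{vu}$ sends the label of $v$ to that of $u$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\epsilon=2^{-c\tau}$ of them.*

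The reductions below produce gaps in OPT. An algorithm that beats such a gap in expectation decides satisfiability by repetition, because the gain of its output can be evaluated and never exceeds OPT.

Let $J=V\times\mathcal L$. A *cell* at $u$ is a pair $(\beta,v)$ with $\beta\in\mathcal B$ and $v$ adjacent to $u$. It contains the elements $(v,\ell)\in J$ with $\pi_{vu}(\ell)=\beta$.

Given $S\subseteq J$, call a cell *occupied* if it meets $S$. Let $\xi_{u\beta}$ be the fraction of neighbors $v$ for which $(\beta,v)$ is occupied. Put
$$\mu_u=\sum_\beta\xi_{u\beta},\qquad\xi_u^*=\max_\beta\xi_{u\beta}.$$
Below, $\mathbb E_u$ and $\mathbb E_v$ denote uniform averages.

**Lemma 3.** *If $|S|\le|V|$, then $\mathbb E_u\mu_u\le1$. If the formula is also unsatisfiable, then $\mathbb E_u\xi_u^*\le2\sqrt\epsilon$.*

*Proof.* Let $S_v=\{\ell:(v,\ell)\in S\}$. By biregularity, $\mathbb E_u\mu_u\le\mathbb E_v|S_v|\le1$.

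At most a fraction $\sqrt\epsilon$ of the edges have $|S_v|>\epsilon^{-1/2}$. Label each $u$ by a maximizer of $\xi_{u\beta}$, and each $v$ with nonempty $S_v$ by a uniform element of $S_v$. The expected fraction of satisfied edges is at least $\sqrt\epsilon\,(\mathbb E_u\xi_u^*-\sqrt\epsilon)$. It is also at most $\epsilon$. ∎

The next lemma shows that an uneven choice of $S$ brings no advantage.

**Lemma 4.** *The function $\psi(\mu)=\mu q(\mu)^2$ is concave and nondecreasing on $[0,\infty)$.*

*Proof.* Start from $(1+N)^{-1/2}=\int_0^\infty(\pi x)^{-1/2}e^{-x(1+N)}\,dx$. Taking expectations and substituting $w=1-e^{-x}$ gives
$$q(\mu)=\int_0^\infty e^{-\mu w}\frac{\zeta(w)}{\sqrt w}\,dw,\qquad\zeta(w)=\sqrt{\frac{w}{-\pi\log(1-w)}}\quad(0<w<1),$$
with $\zeta=0$ on $[1,\infty)$. The function $\zeta$ is bounded and nonincreasing. By convolution,
$$\psi(\mu)=\int_0^\infty\mu e^{-\mu s}Z(s)\,ds,\qquad Z(s)=\int_0^1\frac{\zeta(st)\,\zeta(s(1-t))}{\sqrt{t(1-t)}}\,dt.$$
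The function $Z$ is bounded, nonincreasing, and zero for $s\ge2$. It is therefore a nonnegative mixture of indicators of intervals $(0,s_0)$. Hence $\psi$ is a nonnegative mixture of the functions $1-e^{-\mu s_0}$, which are concave and nondecreasing. ∎

**The devices.** Fix a constant $\tau$. Create a device $(u,F)$ for each $u\in U$ and each map $F$ from $\mathcal B$ to the neighbors of $u$. For $j=(v,\ell)$, define
$$\mathcal A_j=\{(u,F):u\sim v,\ F(\pi_{vu}(\ell))=v\}.$$
The construction has polynomial size, and all the sets $\mathcal A_j$ have the same size $A$.

A satisfying labeling selects $|V|$ disjoint sets. Indeed, if $u$ has label $\beta$, then $(u,F)$ belongs only to the set selected at $v=F(\beta)$.

**Lemma 5.** *Suppose that the formula is unsatisfiable and $|S|\le|V|$. For $j\in S$, let $\theta_{jm}\ge0$ be supported on $m\in\mathcal A_j$, with $\sum_{j\in S}\theta_{jm}^2\le1$ for all $m$. Then the averages $Y_j=A^{-1}\sum_m\theta_{jm}$ satisfy*
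$$\sum_{j\in S}Y_j^2\le(\kappa^2+2\sqrt\epsilon)\,|V|.$$

*Proof.* For $j=(v,\ell)$ and $u\sim v$, let $Y_{ju}$ be the average of $\theta_{jm}$ over the devices of $\mathcal A_j$ at $u$. Then $Y_j$ is the average of the $Y_{ju}$. By Jensen's inequality and biregularity,
$$\frac1{|V|}\sum_{j\in S}Y_j^2\le\mathbb E_u\Omega_u,\qquad\Omega_u=\frac1D\sum_{j=(v,\ell)\in S:\ v\sim u}Y_{ju}^2.\tag{6}$$

Fix $u$ and choose $F$ uniformly. Let $N$ count the labels $\beta$ for which $(\beta,F(\beta))$ is occupied. It is a sum of independent $\mathrm{Bernoulli}(\xi_{u\beta})$ variables. Let $N_{-\beta}$ omit the term for $\beta$. By (3),
$$\mathbb E(1+N_{-\beta})^{-1/2}\le q(\mu_u-\xi_{u\beta})\le q(\mu_u-\xi_u^*)=:\bar q.$$
Consequently,
$$\mathbb E\sqrt N=\sum_\beta\xi_{u\beta}\,\mathbb E(1+N_{-\beta})^{-1/2}\le\mu_u\bar q.$$

For an occupied cell $C=(\beta,v)$, put $\theta_C(F)=\big(\sum_{j\in S\cap C}\theta_{j,(u,F)}^2\big)^{1/2}$. On the event $F(\beta)=v$, we have $N=1+N_{-\beta}$. Convexity of the Euclidean norm and Cauchy–Schwarz give
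$$\sum_{j\in S\cap C}Y_{ju}^2\le\big(\mathbb E[\theta_C\mid F(\beta)=v]\big)^2\le\bar q\;\mathbb E\big[\theta_C^2\sqrt N\mid F(\beta)=v\big].$$
Each conditioning event has probability $1/D$, and $\sum_C\theta_C(F)^2\le1$. Summing over the cells therefore yields
$$\Omega_u\le\bar q\,\mathbb E\sqrt N\le\mu_u\bar q^{\,2}\le\psi(\mu_u-\xi_u^*)+\xi_u^*\le\psi(\mu_u)+\xi_u^*.$$
By Lemmas 3 and 4, the average of the last expression is at most $\psi(1)+2\sqrt\epsilon$. Since $\psi(1)=\kappa^2$, the claim follows from (6). ∎

**The instances.** Fix a rational $s>0$, and take $E_m=1$ and $\sigma^2=A^2/s$.

- *Case 1.* The coordinates are the elements of $J$, with $x_j=\mathbf 1_{\mathcal A_j}$. There are $K=|V|$ subcarriers, and all channel gains are $1$. Put $a=(A/M)^2$.
- *Case 2.* The subcarriers are the elements of $J$, with $h_{jm}=\mathbf 1\{m\in\mathcal A_j\}$. Every device holds the same vector in $\{0,1\}^{|J|}$, with exactly $|V|$ ones. Put $a=1$.

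A design determines a set $S\subseteq J$ of size $|V|$. It consists of the selected coordinates in case 1, and of the subcarriers carrying ones in case 2. Take $\theta_{jm}=b_{jm}$ on $\mathcal A_j$. By (1), the gain is at most $a\sum_{j\in S}\varphi(sY_j^2)$, with equality for the best receiver scalings.

If the formula is satisfiable, disjoint sets allow $Y_j=1$ for all $j\in S$. Hence $\mathrm{OPT}\ge a|V|\varphi(s)$. Otherwise, Lemma 5 and concavity of $\varphi$ give
$$\mathrm{OPT}\le a|V|\,\varphi\big((\kappa^2+2\sqrt\epsilon)s\big).$$
Taking $\tau$ large and $s$ small proves Theorem 2.

In case 2, we have $K=d$, and the objective of P1 equals $|V|-\Gamma$. Its minimum is at most $|V|/(1+s)$ in the satisfiable case. In the unsatisfiable case, it is at least $|V|/(1+(\kappa^2+2\sqrt\epsilon)s)$. Taking $\tau$ and $s$ large proves Corollary 1. ∎

### D. Proof of Theorem 3, Part 2

Let $r=\lceil\log n\rceil$, and choose $\tau=O(\log r)$ so that $\epsilon\le r^{-4}$. We define new device sets $\mathcal A_j$ for $j\in J$.

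- For each $v\in V$, one device belongs to all the sets $\mathcal A_{(v,\ell)}$.
- For each $u\in U$ and each choice of $r$ cells at $u$ with distinct labels $\beta$, one device belongs to $\mathcal A_j$ for every $j$ in those cells.
- Private devices are added until all the sets have the same size $A$.

There are at most $|U|\,10^{\tau r}$ devices of the second kind. The construction thus has size $n^{O(\log\log n)}$, and $\log M/\log\log M=O(r)$. A satisfying labeling again selects $|V|$ disjoint sets, since the occupied cells at each $u$ all have the same label.

**Lemma 6.** *Suppose that the formula is unsatisfiable and $|S|\le|V|$. If $p_j\ge0$ and $\sum_{j\in S:\,m\in\mathcal A_j}p_j\le1$ for every device $m$, then $\sum_{j\in S}p_j\le3|V|/r$.*

*Proof.* Give each cell $C$ the weight $\sum_{j\in S\cap C}p_j$. The devices of the first kind ensure that every weight is at most one.

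Call $\beta$ *heavy* at $u$ if some cell $(\beta,v)$ has weight above $1/r$. The devices of the second kind ensure that fewer than $r$ labels are heavy. Cells with heavy labels therefore have total weight at most $rD\xi_u^*$. The other cells have total weight at most $D\mu_u/r$. Biregularity and Lemma 3 now give
$$\frac1{|V|}\sum_{j\in S}p_j\le\mathbb E_u\Big[r\xi_u^*+\frac{\mu_u}r\Big]\le2r\sqrt\epsilon+\frac1r\le\frac3r.\qquad∎$$

Take the coordinates to be $J$, with $K=|V|$, unit channel gains and $\sigma^2=A^2$. Put $a=(A/M)^2$.

**Aligned designs.** Let $x_j=\mathbf 1_{\mathcal A_j}$ and $E_m=1$. An aligned item uses the same power $p_j$ at all its devices, and gains at most $a\varphi(p_j)\le ap_j$. In the satisfiable case, disjoint sets at full power give $\mathrm{OPT}\ge a|V|/2$. Otherwise, Lemma 6 gives $\mathrm{OPT}\le3a|V|/r$.

**Unrestricted designs.** Let $\Sigma_j$ vanish outside $\mathcal A_j\times\mathcal A_j$, and on that block set
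$$\Sigma_j=\mathbf 1\mathbf 1^\top+rA^2\big(I-\mathbf 1\mathbf 1^\top/A\big).$$
This describes a common value plus local deviations that sum to zero. Set every budget equal to the common diagonal entry $1+rA^2(1-1/A)$. The power constraints become $\sum_{j:\,m\in\mathcal A_j}b_{jm}^2\le1$.

For a coefficient vector $b$ on $\mathcal A_j$, with mean $\bar b$ and minimum $b_{\min}$, equation (1) reads
$$G_j(b)=\frac{a\,\bar b^2}{1+\bar b^2+r\|b-\bar b\mathbf 1\|^2}.$$
In the satisfiable case, taking $b=\mathbf 1$ on disjoint sets again gives $a|V|/2$.

If $b_{\min}\ge\bar b/2$, then $G_j(b)\le4ab_{\min}^2$. Otherwise, $\|b-\bar b\mathbf 1\|^2\ge\bar b^2/4$, and so $G_j(b)\le4a/r$. The numbers $p_j=(b_j)_{\min}^2$ satisfy the hypothesis of Lemma 6. In the unsatisfiable case, it follows that $\mathrm{OPT}\le16a|V|/r$.

Both problems therefore have a gap of at least $r/32=\Omega(\log M/\log\log M)$. An algorithm with ratio $\omega(\log\log M/\log M)$ would decide 3SAT in randomized time $n^{O(\log\log n)}$. ∎

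Finally, suppose that in the unsatisfiable case some $|V|$ of these sets cover each device at most $\Lambda$ times. Lemma 6 with $p_j=1/\Lambda$ gives $\Lambda\ge r/3$, whereas $\Lambda=1$ is attainable in the satisfiable case. This proves the remark on min-max selection.
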